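# Prox-Regularity under Integration: A Nonconvex Prékopa Theorem

Claude

*Autonomous unpublished manuscript*

By Prékopa's theorem, convexity survives when a variable is integrated out. We prove counterparts for prox-regularity, a property that does not survive when a variable is minimized out. Let $\varphi(x)=-\log\int e^{-f(x,\xi)}d\xi$, where $f$ is l.s.c. and its domain is bounded in $\xi$. If $f$ is convex up to a quadratic, then $\varphi$ is prox-regular for all its subgradients, with no constraint qualification, although it need not be pln. If $f$ is only pln, at the points of the closure of its domain, and a constraint qualification holds, then $\varphi$ is lower-$\mathcal C^2$ where it is finite. The second result rests on a theorem about moving sets. When the graph of $S$ is prox-regular and satisfies the constraint qualification, the measure of $S(x)$ under a Lipschitz density is upper-$\mathcal C^2$ in $x$, provided the density has compact support or growth conditions hold. We give an explicit modulus and an exact subdifferential formula, with applications to chance constraints and value-at-risk.

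Keywords: Prox-regular, positive reach, pln, Prékopa's theorem, probability function, chance constraint, value-at-risk

2020 Mathematics Subject Classification: Primary 49J52, 90C15; Secondary 28A75, 52A40

## 1. Introduction

We write $\partial f$ for the limiting subdifferential of a function $f$, and $N_C$ and $T_C$ for the limiting normal cone and the tangent cone of a closed set $C$. Other terminology follows [20].

**Definition 1.1 ([14]).** A proper l.s.c. function $f$ is *prox-regular* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if, for some $\epsilon>0$ and $c>0$,

$$f(x')\ge f(x)+\langle v,x'-x\rangle-c\,|x'-x|^2 \tag{1}$$

for all $x,x'$ within $\epsilon$ of $\bar x$ and all $v\in\partial f(x)$ within $\epsilon$ of $\bar v$, provided $|f(x)-f(\bar x)|<\epsilon$. A closed set is prox-regular at a point if its indicator is prox-regular there for $\bar v=0$.

Two narrower classes will appear. A finite function is *lower-$\mathcal C^2$* if locally it becomes convex when a multiple of $|x|^2$ is added; its negative is then *upper-$\mathcal C^2$*. A function is *pln* (primal-lower-nice) at $\bar x$ if (1) holds, with $c(1+|v|)$ in place of $c$, for all $x,x'$ near $\bar x$ and all $v\in\partial f(x)$. Here we allow any $\bar x\in\operatorname{cl}\operatorname{dom}f$. Strongly amenable functions, the qualified compositions of convex functions with $\mathcal C^2$ mappings, are pln [13].

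Poliquin and Rockafellar [15] proved that, under a constraint qualification, prox-regularity passes to sums and to compositions with $\mathcal C^2$ mappings. Further rules cover spectral functions [7], parametric families [11] and constraint systems [1]. Convex analysis also has two operations that eliminate a variable. The first is minimization, and it destroys prox-regularity in the simplest cases: minimizing

$$f(x,\xi)=x\xi+\delta_{[-1,1]}(\xi)$$

in $\xi$ gives $-|x|$. The second is integration. Prékopa's theorem [17] states that the marginal

$$\varphi(x)=-\log\int_{\mathbb R^m}e^{-f(x,\xi)}\,d\xi \tag{2}$$

of a convex function $f$ on $\mathbb R^n\times\mathbb R^m$ is convex. Our purpose is to add this operation to the calculus of prox-regularity.

The case of most interest in optimization is the probability function

$$P(x)=\int_{S(x)}\rho(\xi)\,d\xi,\qquad S(x)=\{\xi\mid(x,\xi)\in C\}, \tag{3}$$

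which defines the chance constraint $P(x)\ge p$. Prékopa's theorem applies when $C$ is convex and $\rho$ is log-concave, but even a bilinear inequality makes $C$ nonconvex. The integrand in (3) jumps as $x$ varies. Results on integrands that are themselves lower- or upper-$\mathcal C^2$ in $x$, as in [3], therefore do not apply to it.

The nonconvex theory of (3) has concentrated on differentiation. Uryasev [21] gives gradient formulas for finitely many smooth inequalities under independence conditions on the active gradients. Spherical-radial decomposition [10], [22]–[25] yields Lipschitz continuity, outer estimates of subdifferentials and sufficient conditions for differentiability. It is used mainly for Gaussian or elliptical laws, and for sets $S(x)$ that are convex or built from convex sets and their complements. Those results ask for less smoothness of the constraints than ours and are not contained in them. To our knowledge, prox-regularity of $-P$ has not been established for general nonconvex constraints.

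In Section 2 we prepare the geometry of the slices $S(x)$ of a prox-regular set.

In Section 3 we take $f$ convex up to a quadratic, with domain bounded in $\xi$. Without any constraint qualification, $\varphi$ satisfies (1) locally with a constant of order $1+|v|^2$. The exponent 2 is optimal. Thus integration leads out of the pln class while preserving prox-regularity.

In Section 4 we allow any prox-regular $C$ without nonzero normals of the form $(v,0)$. For Lipschitz $\rho$ with compact support, or under growth conditions that admit Gaussian densities, we show that $-P$ is lower-$\mathcal C^2$. We compute its subdifferential exactly and characterize its differentiability. When the hypotheses on $C$ hold uniformly, the modulus for the standard Gaussian grows at most like $m^2$, whatever the number of constraints. For densities with Lipschitz logarithm, such a bound holds even for $\log(1-P)$, however rare the failure. The results on pln integrands, chance constraints and value-at-risk follow.

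Two ideas in Section 4 come from elsewhere. The second variation of weighted volume was used for convex bodies by Colesanti [6] and by Kolesnikov and Milman [12]. The control of total curvature by the volume of a tube goes back to Federer [8].

## 2. Prox-regular sets and their slices

Points of $\mathbb R^n\times\mathbb R^m$ are written $z=(x,\xi)$. Throughout, $C$ is a nonempty closed set with slices $S(x)$ and distance function $d$. The *constraint qualification* at $z\in C$ is the condition

$$(v,0)\in N_C(z)\ \Longrightarrow\ v=0. \tag{4}$$

We need a quantitative form of this condition and of prox-regularity.

**Definition 2.1.** Let $r>0$ and $\ell\ge1$. The set $C$ has *type $(r,\ell)$* at $z\in C$ if every $p=(v,y)\in N_C(z)$ satisfies

$$\langle p,z'-z\rangle\le\frac{|p|}{2r}|z'-z|^2\quad\text{for all }z'\in C,\qquad\text{and}\qquad |p|\le\ell\,|y|. \tag{5}$$

It has type $(r,\ell)$ *around* a set $W$ if this holds at all points of $C$ at distance less than $r$ from $W$.

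At such a point every normal is regular. Hence $C$ is Clarke regular there, and $N_C(z)$ and $T_C(z)$ are convex cones polar to each other.

**Lemma 2.2.** *If $C$ is prox-regular at $\bar z$ and (4) holds at $\bar z$, then for some $r$ and $\ell$ it has type $(r,\ell)$ at all its points near $\bar z$.*

**Proof.** Take $\epsilon$ from Definition 1.1 and $|z-\bar z|<\epsilon/2$. For small $r$, the first inequality in (5) follows by scaling $p$ when $|z'-z|<\epsilon/2$, and by Cauchy–Schwarz otherwise. If the second failed near $\bar z$ for every $\ell$, a limit of unit normals would violate (4). □

In the next two lemmas $X\subset\mathbb R^n$ is open, $\Xi\subset\mathbb R^m$ is compact, and $C$ has type $(r,\ell)$ around $X\times\Xi$. Put

$$O=\{z\mid 0<d(z)<r/2,\ \operatorname{dist}(z,X\times\Xi)<r/2\}.$$

The first lemma is a version of known facts, cf. [8], [16].

**Lemma 2.3.** *On $O$ the function $d$ has a locally Lipschitz gradient. For $z\in O$, the vector $\nabla d(z)$ is a unit normal to $C$ at the point nearest to $z$, one has $|\nabla_\xi d(z)|\ge1/\ell$, and*

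$$d(z')\ge d(z)+\langle\nabla d(z),z'-z\rangle-\frac1r|z'-z|^2\quad\text{for all }z'. \tag{6}$$

**Proof.** Let $z^\circ$ be a nearest point and $p=(z-z^\circ)/d(z)\in N_C(z^\circ)$. By (5), the open ball of radius $r$ about $z^\circ+rp$ misses $C$. Therefore

$$r-|z'-z^\circ-rp|\le d(z')\le|z'-z^\circ|.$$

Apply $|a|\le(|a|^2+R^2)/(2R)$, with $R=r-d(z)$ on the left and $R=d(z)$ on the right. This gives

$$-\frac{|z'-z|^2}{r}\le d(z')-d(z)-\langle p,z'-z\rangle\le\frac{|z'-z|^2}{2d(z)}.$$

So $\nabla d(z)=p$, and $d$ is both lower- and upper-$\mathcal C^2$ on $O$. Its gradient is then locally Lipschitz [20, 13.34]. The bound on $\nabla_\xi d$ comes from (5). □

Fix $x\in X$ and let $G=d(x,\cdot)$. Where $(x,\xi)\in O$, put $\nu=\nabla G/|\nabla G|$. At almost every such $\xi$, the derivative of $\nu$ takes values in $\nu^\perp$ and is symmetric on $\nu^\perp$. By Lemma 2.3 its eigenvalues $\kappa_1,\dots,\kappa_{m-1}$ there are at least $-2\ell/r$. Let

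$$H=\operatorname{div}\nu=\textstyle\sum_i\kappa_i,\qquad H^+=\max\{H,0\}.$$

Given a smooth probability density $\beta$ with compact support in $(0,r/2)$, define the measure

$$d\mu_x=\beta(G)\,|\nabla G|\,d\xi\quad\text{on }\Xi .$$

It is an average of surface measures on level sets of $G$. For an u.s.c. function $\psi\ge0$ we write

$$\psi^{[t]}(\eta)=\max_{|\xi-\eta|\le t}\psi(\xi).$$

As $\beta$ concentrates at $0$, the curvature $H$ may blow up. The next lemma bounds its integral independently of $\beta$.

**Lemma 2.4.** *Let $0<t\le r/(4m\ell)$, and let $\psi\ge0$ be u.s.c. and vanish outside $\Xi$. Then*

$$\int\psi\Big(\frac t2+\frac{t^2}4H^+\Big)d\mu_x\le\int_{\mathbb R^m\setminus S(x)}\psi^{[t]}(\eta)\,d\eta. \tag{7}$$

**Proof.** Consider the locally Lipschitz mapping

$$\Psi(\xi,s)=\big(\xi+s\nu(\xi),\,G(\xi)\big),\qquad (x,\xi)\in O,\quad 0<s<t.$$

By (6), $G(\xi+s\nu)\ge G(\xi)+s/\ell-s^2/r>0$. So the first component of $\Psi$ lies outside $S(x)$.

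The mapping is injective. Indeed, suppose $\Psi(\xi,s)=\Psi(\xi',s')$. As $G(\xi)=G(\xi')$, (6) gives $\langle\nu(\xi),\xi'-\xi\rangle\le(\ell/r)|\xi'-\xi|^2$, and likewise with the points exchanged. Hence

$$|\xi'-\xi|^2=s\langle\nu(\xi),\xi'-\xi\rangle+s'\langle\nu(\xi'),\xi-\xi'\rangle\le\tfrac12|\xi'-\xi|^2.$$

Thus $\xi=\xi'$, and then $s=s'$.

The Jacobian of $\Psi$ is $|\nabla G|\prod_i(1+s\kappa_i)$. Since $s\kappa_i\ge-1/(2m)$, the factors with $\kappa_i<0$ have product at least $1/2$. The others have product at least $1+sH^+$. Also $\psi(\xi)\le\psi^{[t]}(\xi+s\nu)$. The area formula now gives

$$\int\!\!\int_0^t\psi\,\frac{1+sH^+}2\,ds\,d\mu_x\le\int_{\mathbb R}\int_{\mathbb R^m\setminus S(x)}\psi^{[t]}(\eta)\beta(\tau)\,d\eta\,d\tau,$$

which is (7). □

We next describe the part of the boundary that will carry the derivative of $P$. Let $\Sigma(x)$ be the set of $\xi\in S(x)$ at which $T_{S(x)}(\xi)$ is a half-space, and let $\nu_x(\xi)$ be the outer unit normal of that half-space. Put

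$$V(x,\xi)=\{v\mid(v,\nu_x(\xi))\in N_C(x,\xi)\},\qquad h(x,\xi;w)=\sup_{v\in V(x,\xi)}\langle v,w\rangle.$$

Suppose $\xi\in\Sigma(x)$ and $C$ has type $(r,\ell)$ at $(x,\xi)$. This is a boundary point of $C$, so it has a nonzero normal. By (5), the component $y$ of any nonzero normal is a nonzero regular normal to $S(x)$, hence a positive multiple of $\nu_x(\xi)$. Consequently $V(x,\xi)$ is a nonempty compact convex set in the ball of radius $\ell$, and $V(x,\xi)\times\{\nu_x(\xi)\}$ generates $N_C(x,\xi)$.

We write $P_\psi(x)=\int_{S(x)}\psi$, and $\mathcal H$ for $(m-1)$-dimensional Hausdorff measure.

**Lemma 2.5.** *Let $\xi_0\in\Sigma(x)$, and let $C$ have type $(r,\ell)$ at all its points near $(x,\xi_0)$. In some open neighborhood $U$ of $\xi_0$, the set $S(x)$ is the region below a Lipschitz graph, and $\mathcal H$-almost every point of this graph belongs to $\Sigma(x)$. For continuous $\psi$ with compact support in $U$, the one-sided directional derivatives of $P_\psi$ at $x$ are*

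$$P_\psi'(x;w)=-\int_{\Sigma(x)}h(x,\xi;w)\,\psi(\xi)\,d\mathcal H(\xi). \tag{8}$$

**Proof.** Let $e=(0,\nu_x(\xi_0))$. Every $p\in N_C(x,\xi_0)$ has $\langle p,e\rangle\ge|p|/\ell$, so $-e$ is interior to the Clarke tangent cone. By [19], $C$ is then locally the hypograph, in the direction $e$, of a Lipschitz function. In suitable orthonormal coordinates $\xi=(\zeta,\tau)$ it is given by $\tau\le g(x',\zeta)$. Since $C$ is regular, $g$ has directional derivatives, and their hypographs are the tangent cones to $C$. Dominated convergence gives

$$P_\psi'(x;w)=\int\psi(\zeta,g(x,\zeta))\,g'(x,\zeta;w,0)\,d\zeta.$$

For almost every $\zeta$ the function $g(x,\cdot)$ is differentiable. Then $\xi=(\zeta,g(x,\zeta))\in\Sigma(x)$, and the last coordinate of $\nu_x(\xi)$ is $1/J$, where $J=(1+|\nabla_\zeta g|^2)^{1/2}$. By polarity, $(w,0,\tau)\in T_C(x,\xi)$ exactly when $h(x,\xi;w)+\tau/J\le0$. Thus $g'(x,\zeta;w,0)=-Jh(x,\xi;w)$. Since $d\mathcal H=J\,d\zeta$ on the graph, (8) follows. □

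These local graphs need not cover the boundary. For example, let $E\subset\mathbb R^{n+1}$ be any nonempty closed set. The set

$$\{(x,\xi_1,\xi_2)\mid|\xi_2|\le\operatorname{dist}((x,\xi_1),E)^2\}$$

is prox-regular and satisfies (4), and its slices are pinched along $E$.

## 3. Integration without a constraint qualification

**Theorem 3.1.** *Let $f:\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$ be l.s.c., with $f+\frac\sigma2|\cdot|^2$ convex for some $\sigma\ge0$, and with $\operatorname{dom}f\subset\mathbb R^n\times B$ for a closed ball $B$. Then the marginal $\varphi$ in (2) is l.s.c. and never equals $-\infty$. For each bounded $X\subset\mathbb R^n$ there is $c>0$ such that*

$$\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle-c\,(1+|v|^2)\,|x'-x|^2 \tag{9}$$

*for all $x\in X\cap\operatorname{dom}\varphi$, $v\in\partial\varphi(x)$ and $x'\in\mathbb R^n$. In particular, $\varphi$ is prox-regular at every point of its domain for every subgradient.*

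**Proof.** The function $f$ is bounded below on bounded sets. Hence so is $\varphi$, and Fatou's lemma shows that $\varphi$ is l.s.c. We may assume that $D=\operatorname{dom}\varphi$ is nonempty. Adding $\frac\sigma2|x|^2$ to $f$ and $\varphi$ affects only the constant in (9), so we may also assume that $f+\frac\sigma2|\xi|^2$ is convex.

Let $k(\xi)=e^{-(\sigma+1)|\xi|^2/2}$. The integral $\int k(\xi-a)\,da$ is a positive constant, and finite Riemann sums approximate it in $\mathcal C^2(B)$. So there are points $a_1,\dots,a_N$ for which $Z=\sum_jk(\cdot-a_j)$ satisfies $\nabla^2\log Z\ge-I$ on $B$. The functions $\chi_j=k(\cdot-a_j)/Z$ sum to 1. On $B$ they are bounded below by some $c_0>0$, and $\nabla^2(-\log\chi_j)\ge\sigma I$. Each $f-\log\chi_j$ is therefore convex. By Prékopa's theorem, so is

$$\varphi_j(x)=-\log\int\chi_j(\xi)\,e^{-f(x,\xi)}\,d\xi.$$

We have $\varphi\le\varphi_j\le\varphi-\log c_0$, so all $\varphi_j$ have domain $D$. On $D$,

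$$\varphi=\Phi(\varphi_1,\dots,\varphi_N),\qquad\Phi(b)=-\log\textstyle\sum_je^{-b_j}.$$

The function $\Phi$ is concave and increasing in each argument.

It suffices to prove (9) for a regular subgradient $v$, since we can enlarge $X$ and pass to limits. Put $\pi_j=e^{\varphi(x)-\varphi_j(x)}$. These numbers are the partial derivatives of $\Phi$ at $(\varphi_j(x))_j$. They sum to 1 and are at least $c_0$. By concavity,

$$\varphi(x')\le\varphi(x)+\textstyle\sum_j\pi_j\big(\varphi_j(x')-\varphi_j(x)\big)\quad\text{for all }x'.$$

So $v$ is a subgradient at $x$ of the convex function $\sum_j\pi_j\varphi_j$. As the domains coincide, the convex sum rule [18, Thm. 23.8] gives $v=\sum_j\pi_jv_j$ with $v_j\in\partial\varphi_j(x)$.

As in the sum rule of [15], the issue is to bound the terms of this decomposition. Let $L$ be the subspace parallel to the affine hull of $D$, and let $u_j$ be the projection of $v_j$ on $L$. Fix $x_0\in\operatorname{ri}D$, $\delta>0$ and $M$ such that $\varphi_j(x_0+w)\le M$ for all $j$ and all $w\in L$ with $|w|\le\delta$. The subgradient inequality gives

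$$\delta|u_j|\le M-\varphi_j(x)+\langle v_j,x-x_0\rangle.$$

Multiplying by $\pi_j$ and summing, we get

$$\delta c_0\max_j|u_j|\le M-\varphi(x)+\langle v,x-x_0\rangle.$$

Hence $\max_j|u_j|\le c_1(1+|v|)$, with $c_1$ independent of $x\in X$ and $v$.

Now let $x'\in D$ and $b_j=\langle u_j,x'-x\rangle=\langle v_j,x'-x\rangle$. Since $\varphi_j(x')\ge\varphi_j(x)+b_j$,

$$\varphi(x')\ge\varphi(x)-\log\sum_j\pi_je^{-b_j}\ge\varphi(x)+\sum_j\pi_jb_j-\frac12\max_jb_j^2 .$$

The last step holds because the second derivative of $s\mapsto\log\sum_j\pi_je^{-sb_j}$ is a variance of the numbers $b_j$. As $\sum_j\pi_jb_j=\langle v,x'-x\rangle$, this proves (9). □

**Example 3.2.** The exponent 2 of $|v|$ in (9) cannot be lowered. For $k\ge1$ and $x\in\mathbb R^2$ put

$$t_k=2^{-k},\qquad M_k=2^{k^2+1},\qquad A_k=12M_k/t_k,\qquad l_k(x)=x_2-2t_kx_1+t_k^2.$$

Let $f=\delta_C-\xi^2$, where $C\subset\mathbb R^2\times\mathbb R$ is the closed convex set defined by

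$$|\xi|\le2,\qquad|\xi-M_k(x_1-t_k)|\le1+A_kl_k(x)\quad\text{for all }k.$$

Then $S(0)=[-2,2]$, so $\varphi(0)$ is finite.

Let $x^k=(t_k,t_k^2)$. For $j\ne k$ the number $\Delta=|t_j-t_k|$ is at least $\max\{t_j,t_k\}/2$, and $l_j(x^k)=\Delta^2$. So on a neighborhood of $x^k$ independent of $j$, and for $|\xi|\le2$,

$$|\xi-M_j(x_1-t_j)|\le2+2M_j\Delta\le1+3M_j\Delta\le1+A_j\Delta^2/2\le1+A_jl_j(x).$$

Near $x^k$, therefore, $S(x)$ is the interval with center $M_k(x_1-t_k)$ and half-length $1+A_kl_k(x)$, and $\varphi$ is smooth. We have $|\nabla\varphi(x^k)|=O(A_k)=M_k^{1+o(1)}$. The second derivative at $x^k$ in the direction $(1,2t_k)$ equals $-4eM_k^2/\int_{-1}^1e^{\xi^2}d\xi$. Thus (9) fails in every neighborhood of $0$ for every exponent below 2. In particular $\varphi$ is not pln at $0$.

**Example 3.3.** For nonconvex domains some constraint qualification is needed. Let $m=n=2$, $a=(2,0)$ and

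$$S(x)=\{\xi\mid|\xi|\le4,\ \text{and either }|\xi-a|^2\le x_1\text{ or }|\xi+a|^2\le x_2\}.$$

For $x$ near $\bar x=(1,0)$ the set $C$ has a smooth boundary, and (4) fails at $(\bar x,-a)$. The area of $S(x)$ is $\pi(x_1+\max\{x_2,0\})$. The marginal of $\delta_C$ is therefore Lipschitz near $\bar x$ but has no regular subgradient at $\bar x$. It is not prox-regular there for any subgradient.

## 4. Integration under a constraint qualification

From now on $\rho\ge0$ is locally Lipschitz, with local Lipschitz modulus $\operatorname{lip}\rho$, and $P$ is given by (3).

**Theorem 4.1.** *Let $X$ be open and convex, let $C$ have type $(r,\ell)$ around $X\times\operatorname{supp}\rho$, and let $0<t\le r/(4m\ell)$. Suppose that*

$$\omega=\ell^2\Big(\frac4{t^2}\,\rho^{[t]}+\frac2t\,(\operatorname{lip}\rho)^{[t]}\Big)$$

*has finite integral $K$. Then $-P+\frac K2|\cdot|^2$ is convex on $X$. More precisely, along every segment in $X$ with unit speed, in the sense of distributions,*

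$$|P'|\le\frac{2\ell}t\int_{\mathbb R^m\setminus S(x)}\rho^{[t]},\qquad P''\le\int_{\mathbb R^m\setminus S(x)}\omega. \tag{10}$$

**Proof.** Suppose first that $\Xi=\operatorname{supp}\rho$ is compact. For $0<\epsilon<r/2$ choose a smooth probability density $\beta=\beta_\epsilon$ with compact support in $(0,\epsilon)$. Put

$$\theta_\epsilon(\tau)=\int_\tau^\infty\beta_\epsilon,\qquad P^\epsilon(x)=\int\theta_\epsilon(d(x,\xi))\,\rho(\xi)\,d\xi.$$

As $\epsilon\to0$, $P^\epsilon\to P$ pointwise and boundedly. By Lemma 2.3, $P^\epsilon$ has a locally Lipschitz gradient on $X$. It is therefore enough to prove (10) for $P^\epsilon$ at almost every point of a given segment.

Let $w$ be the unit direction of the segment, and denote derivatives in this direction by the subscript $w$. By the theorems of Rademacher and Fubini, for almost every $x$ on the segment the function $(s,\xi)\mapsto d(x+sw,\xi)$ is twice differentiable at $(0,\xi)$ for almost all $\xi$ with $(x,\xi)\in O$. Fix such an $x$, and use the notation of Lemma 2.4. Put $u=-d_w/|\nabla G|$. Since $|\nabla d|=1$,

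$$1+u^2\le|\nabla G|^{-2}\le\ell^2.$$

Differentiation gives

$$(P^\epsilon)'=\int u\rho\,d\mu_x,\qquad(P^\epsilon)''=-\int\big(\beta'(G)\,d_w^2+\beta(G)\,d_{ww}\big)\rho\,d\xi.$$

The first bound in (10) follows from (7).

For the second, write $\beta'(G)=\langle\nabla(\beta\circ G),\nu\rangle/|\nabla G|$ and integrate by parts. This is legitimate because the field $\beta(G)\rho\,d_w^2\,\nu/|\nabla G|$ is Lipschitz with compact support. Denote by $d_{w\nu}$ and $d_{\nu\nu}$ the values of the Hessian on the indicated directions. The derivative of $|\nabla G|$ along $\nu$ is $d_{\nu\nu}$, so

$$\operatorname{div}\frac{\rho\,d_w^2\,\nu}{|\nabla G|}=|\nabla G|\,u^2\big(\langle\nabla\rho,\nu\rangle+\rho H\big)-\rho\,\big(2u\,d_{w\nu}+u^2d_{\nu\nu}\big).$$

Consequently

$$(P^\epsilon)''=\int\Big[u^2\big(\langle\nabla\rho,\nu\rangle+\rho H\big)-\rho\,\frac{d_{ww}+2u\,d_{w\nu}+u^2d_{\nu\nu}}{|\nabla G|}\Big]d\mu_x. \tag{11}$$

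The numerator in (11) is the Hessian of $d$ evaluated on the single vector $(w,u\nu)$. By (6) it is at least $-2\ell^2/r$. Since $|\nabla G|\ge1/\ell$ and $\ell/r\le1/t$, we obtain

$$(P^\epsilon)''\le\ell^2\int\Big[\operatorname{lip}\rho+\rho\Big(\frac2t+H^+\Big)\Big]d\mu_x.$$

Applying (7) to $\psi=\operatorname{lip}\rho$ and to $\psi=\rho$ gives the second bound in (10). In particular $-P^\epsilon+\frac K2|\cdot|^2$ is convex, and so is its pointwise limit.

For general $\rho$, apply this to $\rho_R=\chi_R\rho$, where $\chi_R(\xi)=\min\{1,(2-|\xi|/R)^+\}$. Since $\rho_R\le\rho$ and $\operatorname{lip}\rho_R\le\operatorname{lip}\rho+\rho/R$, the assertions follow as $R\to\infty$. □

We come to the main theorem. The integral of a set-valued mapping means the set of integrals of its measurable selections.

**Theorem 4.2.** *Let $\bar x\in\mathbb R^n$, and assume one of the following.*

(a) *The support of $\rho$ is compact. At every $(\bar x,\xi)\in C$ with $\xi\in\operatorname{supp}\rho$, the set $C$ is prox-regular and (4) holds.*

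(b) *There are $\delta\in(0,1)$, $c\ge1$, $a\ge0$ and $b>6a$ such that $\rho+\operatorname{lip}\rho\le ce^{-b|\xi|}$, and $C$ has type $(c^{-1}e^{-a|\xi|},ce^{a|\xi|})$ at each of its points $(x,\xi)$ at distance less than $\delta$ from $\{\bar x\}\times\operatorname{supp}\rho$.*

*Then $-P$ is lower-$\mathcal C^2$ on a neighborhood of $\bar x$, and for all $x$ in this neighborhood*

$$\partial(-P)(x)=\int_{\Sigma(x)\cap\operatorname{supp}\rho}V(x,\xi)\,\rho(\xi)\,d\mathcal H(\xi). \tag{12}$$

*Moreover, $P$ is differentiable at such an $x$ if and only if $V(x,\xi)$ is a singleton for $\mathcal H$-almost every $\xi\in\Sigma(x)$ with $\rho(\xi)>0$.*

**Proof.** By Lemma 2.2 and compactness, (a) implies (b) with $a=0$. So assume (b), and let $X$ be the open ball of radius $\delta/2$ about $\bar x$.

*Step 1: decomposition.* Write $\rho=\sum_{k\ge0}\rho_k$, where $\rho_k(\xi)=\big(1-\big||\xi|-k\big|\big)^+\rho(\xi)$. Put

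$$\ell_k=ce^{a(k+2)},\qquad r_k=\frac{\delta}{2\ell_k},\qquad t_k=\frac{r_k}{4m\ell_k}.$$

Then $C$ has type $(r_k,\ell_k)$ around $X\times\operatorname{supp}\rho_k$. For $P_{\rho_k}$, both bounds in (10) are $O\big((k+2)^me^{(6a-b)k}\big)$, which is summable. Hence $-P$ is lower-$\mathcal C^2$ on $X$, and its directional derivatives may be computed term by term.

We shall prove (8) for $\psi=\rho_k$ and $x\in X$. Fix $k$, and drop the index from $\ell_k$. Let $Y$ be the open $r_k/2$-neighborhood of $\operatorname{supp}\rho_k$. The set $C$ has type $(r_k/2,\ell)$ around $X\times\operatorname{cl}Y$. So Theorem 4.1 and its proof apply to every Lipschitz $\psi\ge0$ with compact support in $Y$.

*Step 2: a bound by the perimeter.* Let $D\mathbf 1_{S(x)}$ be the distributional gradient in $Y$ of the characteristic function of $S(x)$. We claim that it is a finite measure and that, for such $\psi$ and $|w|=1$,

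$$|P_\psi'(x;w)|\le\ell\int\psi\,d|D\mathbf 1_{S(x)}|. \tag{13}$$

Take $s_j\searrow0$. Choose $\epsilon_j\searrow0$ so fast that the difference quotients of $P_\psi^{\epsilon_j}$ between $x$ and $x+s_jw$ tend to $P'_\psi(x;w)$. The mean value theorem gives $x_j\to x$ with $\langle\nabla P_\psi^{\epsilon_j}(x_j),w\rangle\to P_\psi'(x;w)$. Define measures on $Y$ with values in $\mathbb R^n\times\mathbb R^m$ by

$$\mathbf m_j=(\mathbf m_j',\mathbf m_j'')=\beta_{\epsilon_j}(d(x_j,\xi))\,\nabla d(x_j,\xi)\,d\xi.$$

Their total variations are bounded, by (7) and $|\mathbf m_j|\le\ell\mu_{x_j}$. Along a subsequence, $\mathbf m_j\to\mathbf m=(\mathbf m',\mathbf m'')$ and $|\mathbf m_j|\to\lambda$ in the weak-star sense. By construction,

$$P'_\psi(x;w)=-\Big\langle\int\psi\,d\mathbf m',\,w\Big\rangle.$$

The measure $-\mathbf m_j''$ is the gradient of $\theta_{\epsilon_j}(d(x_j,\cdot))$. These functions tend to $\mathbf 1_{S(x)}$ as distributions. Indeed, for each test function $\chi\ge0$ the functions $P_\chi^\epsilon$ converge pointwise to $P_\chi$ and are Lipschitz uniformly in $\epsilon$. Thus $\mathbf m''=-D\mathbf 1_{S(x)}$, and (13) will follow from

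$$|\mathbf m|\le\ell\,|\mathbf m''|. \tag{14}$$

To prove (14), fix $\eta>0$ and $\xi_0\in Y$. If $\xi_0\notin S(x)$, then $\mathbf m$ vanishes near $\xi_0$. Otherwise let $N=N_C(x,\xi_0)$. By Lemma 2.3 and the closedness of the graph of $N_C$, there is an open neighborhood $U$ of $\xi_0$ with the following property. For large $j$, the unit vector $\nabla d(x_j,\xi)$ lies within $\eta$ of $N$ whenever $\xi\in U$ and $0<d(x_j,\xi)<\epsilon_j$.

Let $\chi\ge0$ be continuous with compact support in $U$. Because $N$ is a convex cone, $\int\chi\,d\mathbf m$ lies within $\eta\int\chi\,d\lambda$ of $N$. The second inequality in (5) then gives

$$\Big|\int\chi\,d\mathbf m\Big|\le\ell\int\chi\,d|\mathbf m''|+(1+\ell)\eta\int\chi\,d\lambda.$$

So $|\mathbf m|\le\ell|\mathbf m''|+(1+\ell)\eta\lambda$ near every point of $Y$, hence on $Y$. Letting $\eta\to0$ proves (14).

*Step 3: identification of the derivative.* We use De Giorgi's theorem [2, Thm. 3.59]. It states that at $|D\mathbf 1_{S(x)}|$-almost every $\xi$ the dilations of $S(x)$ about $\xi$ converge locally in measure to a half-space. Such a $\xi$ is a boundary point of $S(x)$, and $T_{S(x)}(\xi)$ contains that half-space. Take a nonzero $(v,y)\in N_C(x,\xi)$. By (5), $y\ne0$ and $T_{S(x)}(\xi)\subset\{\langle y,\cdot\rangle\le0\}$. Hence $\xi\in\Sigma(x)$.

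Let $Y_0\subset Y$ be the union of neighborhoods given by Lemma 2.5 at the points of $\Sigma(x)\cap Y$. We have just seen that $|D\mathbf 1_{S(x)}|$ is carried by $Y_0$. In $Y_0$ the boundary of $S(x)$ is locally a Lipschitz graph. Therefore $|D\mathbf 1_{S(x)}|$ is the restriction of $\mathcal H$ to $\Sigma(x)\cap Y$.

Given $\eta>0$, choose a smooth $\chi$ with $0\le\chi\le1$ and compact support in $Y_0$, such that

$$\int_{\Sigma(x)}(1-\chi)\rho_k\,d\mathcal H<\eta.$$

By Lemma 2.5 and a partition of unity, (8) holds for $\psi=\chi\rho_k$. For $\psi=(1-\chi)\rho_k$ both sides of (8) are at most $\ell\eta|w|$ in absolute value, by (13). Letting $\eta\to0$ proves (8) for $\rho_k$.

*Step 4: conclusion.* Lower semicontinuity of total variation and (7) give

$$\ell_k\int_{\Sigma(x)}\rho_k\,d\mathcal H\le\frac{2\ell_k}{t_k}\int\rho_k^{[t_k]},$$

and the right side is summable. So $V(x,\cdot)$ is integrably bounded for $\rho\,d\mathcal H$. It is measurable because $\nu_x$ is measurable and $N_C$ has closed graph. Summing over $k$ yields

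$$(-P)'(x;w)=\int_{\Sigma(x)\cap\operatorname{supp}\rho}h(x,\xi;w)\,\rho(\xi)\,d\mathcal H(\xi). \tag{15}$$

Since $-P$ is lower-$\mathcal C^2$, the left side is the support function of $\partial(-P)(x)$. The integral of a measurable, integrably bounded mapping with nonempty compact convex values is compact and convex, and its support function is the integral of the support functions [4, Sect. 8.6]. This proves (12).

Finally, $\partial(-P)(x)$ is a singleton exactly when its width in each coordinate direction is zero. By (15), that width is the integral of the corresponding widths of $V(x,\xi)$. This gives the last assertion. □

For a nondegenerate Gaussian density, $b$ in (b) is arbitrary, so the constants of $C$ may deteriorate at any exponential rate. Applying the theorem to epigraphs gives the rule for marginals.

**Theorem 4.3.** *Let $f:\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$ be l.s.c., with $D=\operatorname{cl}\operatorname{dom}f\subset\mathbb R^n\times B$ for a closed ball $B$, and let $\varphi(\bar x)$ be finite. Assume that at every point $(\bar x,\xi)\in D$ the function $f$ is pln and the set $D$ satisfies (4). Then $\varphi$ is lower-$\mathcal C^2$ on a neighborhood of $\bar x$.*

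**Proof.** Let $\alpha_0$ be a lower bound for $f(x,\xi)$ when $|x-\bar x|\le1$. Fix $\bar z=(\bar x,\xi)\in D$. We first show that for some $L$,

$$|v|\le L(1+|y|)\quad\text{whenever }(v,y)\in\partial f(z)\text{ and }z\text{ is near }\bar z. \tag{16}$$

Otherwise there are $z_j\to\bar z$ and $p_j\in\partial f(z_j)$ with $|p_j|\to\infty$ and $p_j/|p_j|\to(v,0)$. For $z'\in\operatorname{dom}f$ near $\bar z$, the pln inequality gives

$$\langle p_j,z'-z_j\rangle\le f(z')-\alpha_0+c(1+|p_j|)|z'-z_j|^2.$$

Dividing by $|p_j|$ and passing to the limit, we get $\langle(v,0),z'-\bar z\rangle\le c|z'-\bar z|^2$. So the unit vector $(v,0)$ belongs to $N_D(\bar z)$, contrary to (4).

Let $E=\operatorname{epi}f$. We claim that for $z,z'$ near $\bar z$, every $(p,-\lambda)\in N_E(z,\alpha)$ with $p=(v,y)$ satisfies

$$|v|\le L(\lambda+|y|),\qquad\langle p,z'-z\rangle-\lambda(\alpha'-\alpha)\le c(\lambda+|p|)|z'-z|^2\quad\text{if }(z',\alpha')\in E. \tag{17}$$

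It suffices to treat regular normals. If $\lambda>0$, then $\alpha=f(z)$ and $p/\lambda\in\partial f(z)$, so (17) follows from (16) and the pln inequality. If $\lambda=0$, then $(p,0)$ is also a regular normal at $(z,f(z))$. Hence $p$ is a horizon subgradient [20, Thm. 8.9], and (17) follows by a limit from the first case.

The slice of $D$ at $\bar x$ is compact, and $D\subset\mathbb R^n\times B$. So finitely many of these neighborhoods, with their radii halved, cover all points of $D$ whose first component is near $\bar x$. Regard $E$ as a subset of $\mathbb R^n\times\mathbb R^{m+1}$. By (17), and Cauchy–Schwarz for distant $z'$, it has a fixed type $(r,\ell)$ at all its points with $x$ near $\bar x$.

Let $\chi\ge0$ be Lipschitz, compactly supported and equal to 1 on $B$. Theorem 4.2(b) applies to $E$, with $a=0$, $b=1$ and the weight $\chi(\xi)e^{-\alpha_0-|\alpha-\alpha_0|}$. It shows that

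$$\int_B\int_{f(x,\xi)}^\infty e^{-\alpha}\,d\alpha\,d\xi=e^{-\varphi(x)}$$

is upper-$\mathcal C^2$ near $\bar x$. This function is positive at $\bar x$, so its logarithm is upper-$\mathcal C^2$ near $\bar x$ as well. □

We end with three consequences for stochastic programming. The first makes the constants explicit.

**Corollary 4.4.** *Let $X$ be open and convex, and let $C$ have type $(r,\ell)$ around $X\times\mathbb R^m$.*

(a) *If $\rho$ is the standard Gaussian density and $r\le1$, then $-P+100\,m^2\ell^4r^{-2}|\cdot|^2$ is convex on $X$.*

(b) *Let $\rho$ be a positive probability density whose logarithm is Lipschitz with constant $\Lambda$. Then either $P\equiv1$ on $X$, or $P<1$ on $X$ and*

$$\log(1-P)+25\,\ell^2\,(\Lambda+4m\ell/r)^2\,|\cdot|^2\quad\text{is convex on }X.$$

**Proof.** (a) Take $t=r/(4m\ell)\le1/(4m)$. Then $\rho^{[t]}\le\rho e^{t|\xi|}$ and $t(\operatorname{lip}\rho)^{[t]}\le\rho e^{2t|\xi|}$. Since $2|\xi|\le1+|\xi|^2$,

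$$\int\rho e^{2t|\xi|}\le e^t(1-2t)^{-m/2}\le2.$$

So Theorem 4.1 applies with $K\le12\ell^2/t^2=192\,m^2\ell^4/r^2$.

(b) Take $t=(\Lambda+4m\ell/r)^{-1}$. Then $\rho^{[t]}\le e\rho$ and $t(\operatorname{lip}\rho)^{[t]}\le e\rho$. For $Q=1-P$, (10) gives

$$|Q'|\le2e\ell t^{-1}Q,\qquad Q''\ge-6e\ell^2t^{-2}Q.$$

By Gronwall's inequality, $Q$ vanishes everywhere or nowhere on $X$. In the second case $(\log Q)''\ge-(6e+4e^2)\ell^2t^{-2}\ge-50\ell^2t^{-2}$. □

We do not know whether the order $m^2$ is optimal.

**Corollary 4.5.** *Let $\rho$ be a Lipschitz probability density with compact support, and let $P(x)=\operatorname{Prob}\{F(x,\xi)\in D\}$, where $F$ is of class $\mathcal C^2$ and $D$ is closed. For every $\xi\in\operatorname{supp}\rho$ with $F(\bar x,\xi)\in D$, assume that $D$ is prox-regular at $F(\bar x,\xi)$ and that*

$$y\in N_D(F(\bar x,\xi)),\quad\nabla_\xi F(\bar x,\xi)^*y=0\ \Longrightarrow\ y=0.$$

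*Then $-P$ is lower-$\mathcal C^2$ near $\bar x$, and (12) holds at $\bar x$ with*

$$V(\bar x,\xi)=\{\nabla_xF(\bar x,\xi)^*y\mid y\in N_D(F(\bar x,\xi)),\ \nabla_\xi F(\bar x,\xi)^*y=\nu_{\bar x}(\xi)\}.$$

*If also $P(\bar x)=p$ and $0\notin\partial(-P)(\bar x)$, then $\{x\mid P(x)\ge p\}$ is strongly amenable, and so prox-regular, at $\bar x$.*

**Proof.** At the points in question, $C=F^{-1}(D)$ is prox-regular by [15, Cor. 3.3], and $N_C=\nabla F^*N_D(F)$ by [20, Thm. 6.14]. So (4) holds and Theorem 4.2(a) applies.

Near $\bar x$ write $-P=g-\frac K2|\cdot|^2$ with $g$ finite and convex. The chance constraint reads $(x,\frac K2|x|^2-p)\in\operatorname{epi}g$. The constraint qualification for this representation is $0\notin\partial(-P)(\bar x)$. □

For inequalities $F_i(x,\xi)\le0$, the hypothesis is the Mangasarian–Fromovitz condition in $\xi$. The set $V(\bar x,\xi)$ is then the convex hull of the vectors $\nabla_xF_i/|\nabla_\xi F_i|$ over the active indices. Thus $P$ is differentiable at $\bar x$ exactly when these vectors agree at $\rho\,d\mathcal H$-almost every point of $\Sigma(\bar x)$.

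The last corollary extends to nonsmooth losses the formula of [9] for the gradient of value-at-risk.

**Corollary 4.6.** *Let $f$ be lower-$\mathcal C^2$ on $\mathbb R^n\times\mathbb R^m$, let $\rho$ be a Lipschitz probability density with compact support, and let $0<p<1$. Put*

$$q(x)=\min\{\tau\mid\operatorname{Prob}\{f(x,\xi)\le\tau\}\ge p\},\qquad\Gamma=\{\xi\in\operatorname{supp}\rho\mid f(\bar x,\xi)=q(\bar x)\}.$$

*Assume that $0\notin\partial_\xi f(\bar x,\xi)$ for all $\xi\in\Gamma$, and that $\rho$ is positive at some point of $\Gamma$. Then $q$ is lower-$\mathcal C^2$ near $\bar x$, and $\partial q(\bar x)$ consists of the vectors*

$$\int_\Gamma\frac{v(\xi)}{|y(\xi)|}\,\rho\,d\mathcal H\ \Big/\int_\Gamma\frac{1}{|y(\xi)|}\,\rho\,d\mathcal H,$$

*where $(v(\xi),y(\xi))$ ranges over the measurable selections of $\partial f(\bar x,\xi)$.*

**Proof.** Take $(x,\tau)$ as the parameter and $C=\{(x,\tau,\xi)\mid f(x,\xi)\le\tau\}$. This set is prox-regular. Its normal cone at a boundary point is generated by the vectors $(v,-1,y)$ with $(v,y)\in\partial f(x,\xi)$, and for these $y\in\partial_\xi f(x,\xi)$. So Theorem 4.2(a) applies at $(\bar x,q(\bar x))$, and $V$ consists of the vectors $(v,-1)/|y|$.

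Near each point of $\Gamma$ the level set of $f(\bar x,\cdot)$ is a Lipschitz graph bounding the slice, by the Lipschitz implicit function theorem. Hence almost all points of $\Gamma$ lie in $\Sigma$, and $\int_\Gamma\rho\,d\mathcal H>0$. By (12), every subgradient of $-P$ at $(\bar x,q(\bar x))$ has a negative last component. So near this point $P(x,\tau)$ increases in $\tau$ at a rate at least some $\gamma>0$. By continuity $P(\bar x,q(\bar x))=p$. It follows that near $\bar x$ the function $q$ is Lipschitz and $P(x,q(x))=p$.

Let $x_0,x_1$ be near $\bar x$ and $0\le s\le1$. Put $x_s=(1-s)x_0+sx_1$ and $\tau_s=(1-s)q(x_0)+sq(x_1)$. Since $P$ is upper-$\mathcal C^2$ and $q$ is Lipschitz, there is a constant $c$ with

$$P(x_s,\tau_s)\ge p-c\,s(1-s)|x_1-x_0|^2.$$

Therefore $q(x_s)\le\tau_s+(c/\gamma)s(1-s)|x_1-x_0|^2$, and $q$ is lower-$\mathcal C^2$.

Locally $\operatorname{epi}q=\{-P\le-p\}$, so its normal cone at $(\bar x,q(\bar x))$ is generated by the subgradients of $-P$ there [20, Prop. 10.3]. The formula for $\partial q(\bar x)$ now follows from (12). □

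If $f(\bar x,\cdot)$ is semialgebraic, it has only finitely many critical values [5]. The condition $0\notin\partial_\xi f$ on $\Gamma$ then holds whenever $q(\bar x)$ is not one of them.

## References

[1] S. Adly, F. Nacry, L. Thibault: Preservation of prox-regularity of sets with applications to constrained optimization, SIAM J. Optim. 26 (2016) 448–473.

[2] L. Ambrosio, N. Fusco, D. Pallara: Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, Oxford (2000).

[3] F. Atenas, A. Jofré, P. Pérez-Aros, D. Torregrosa-Belén: Lower- and upper-$C^2$ integrands: a structured class of functions for stochastic nonconvex optimization, arXiv:2610.37629 (2026).

[4] J.-P. Aubin, H. Frankowska: Set-Valued Analysis, Birkhäuser, Boston (1990).

[5] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota: Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007) 556–572.

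[6] A. Colesanti: From the Brunn–Minkowski inequality to a class of Poincaré-type inequalities, Commun. Contemp. Math. 10 (2008) 765–772.

[7] A. Daniilidis, A. Lewis, J. Malick, H. Sendov: Prox-regularity of spectral functions and spectral sets, J. Convex Analysis 15 (2008) 547–560.

[8] H. Federer: Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418–491.

[9] C. Gourieroux, J. P. Laurent, O. Scaillet: Sensitivity analysis of values at risk, J. Empirical Finance 7 (2000) 225–245.

[10] A. Hantoute, R. Henrion, P. Pérez-Aros: Subdifferential characterization of probability functions under Gaussian distribution, Math. Program. 174 (2019) 167–194.

[11] W. Hare, C. Planiden: Parametrically prox-regular functions, J. Convex Analysis 21 (2014) 901–923.

[12] A. V. Kolesnikov, E. Milman: Poincaré and Brunn–Minkowski inequalities on the boundary of weighted Riemannian manifolds, Amer. J. Math. 140 (2018) 1147–1185.

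[13] R. A. Poliquin: Integration of subdifferentials of nonconvex functions, Nonlinear Anal. 17 (1991) 385–398.

[14] R. A. Poliquin, R. T. Rockafellar: Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996) 1805–1838.

[15] R. A. Poliquin, R. T. Rockafellar: A calculus of prox-regularity, J. Convex Analysis 17 (2010) 203–210.

[16] R. A. Poliquin, R. T. Rockafellar, L. Thibault: Local differentiability of distance functions, Trans. Amer. Math. Soc. 352 (2000) 5231–5249.

[17] A. Prékopa: On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[18] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[19] R. T. Rockafellar: Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, Nonlinear Anal. 3 (1979) 145–154.

[20] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

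[21] S. Uryasev: Derivatives of probability functions and some applications, Ann. Oper. Res. 56 (1995) 287–311.

[22] W. van Ackooij, R. Henrion: Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions, SIAM J. Optim. 24 (2014) 1864–1889.

[23] W. van Ackooij, R. Henrion: (Sub-)gradient formulae for probability functions of random inequality systems under Gaussian distribution, SIAM/ASA J. Uncertain. Quantif. 5 (2017) 63–87.

[24] W. van Ackooij, P. Pérez-Aros: Generalized differentiation of probability functions acting on an infinite system of constraints, SIAM J. Optim. 29 (2019) 2179–2210.

[25] W. van Ackooij, P. Pérez-Aros: Generalized differentiation of probability functions: parameter dependent sets given by intersections of convex sets and complements of convex sets, Appl. Math. Optim. 85 (2022).
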